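\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Robust Low-Rank Approximation: One Determinant Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer of a neural network can be compressed by truncating a factorization
$A=UDV^T$ of its weight matrix $A\in\R^{n\times d}$. Tukan, Maalouf, Weksler and
Feldman obtain $D=\diag(\sigma_1,\dots,\sigma_d)$ and $V$ from the L\"owner
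ellipsoid of $\{x\mid\norm{Ax}_p\le1\}$. Their main theorem states that the
rank-$k$ truncation $A_k$ satisfies
$d\sigma_d^p\le\norm{A-A_k}_{p,p}^p\le d^{1+p/2}\sigma_k^p$, and their proof rests
on John's theorem.

This paper proves a stronger upper bound, for every $p\ge1$, directly from the
definition of the ellipsoid. The proof needs only H\"older's inequality and the
determinant of a rank-one update of the identity.

The lower bound is false as stated: we give a counterexample for every $p$, $d$
and $k$. Our proof yields a corrected bound, which these examples attain. It also
yields the original two-sided inequality after a rescaling of $D$ that leaves
$A_k$ unchanged.
\end{abstract}

\section{Background}
We begin by recalling the compression scheme and the guarantee stated for it.

\paragraph{Low-rank compression.}
A fully connected layer is described by a matrix $A\in\R^{n\times d}$. Replacing
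$A$ by a matrix of rank $k$ changes the number of stored weights from $nd$ to
$k(n+d)$. For the sum of squared errors, the best replacement is the truncated
Singular Value Decomposition (SVD)~\cite{EY}.

\paragraph{The $\ell_p$ version.}
To reduce the influence of outliers, Tukan, Maalouf, Weksler and
Feldman~\cite{TMWF} truncate an $\ell_p$ analogue of the SVD. Its ``singular
values'' $\sigma_1\ge\dots\ge\sigma_d$ are the inverse semi-axis lengths of the
smallest ellipsoid $E$ that contains $L=\{x\in\R^d\mid\norm{Ax}_p\le1\}$. Their
main (deterministic) theorem asserts that the truncation $A_k$ satisfies
\begin{equation}\label{eq:original}
d\,\sigma_d^p\;\le\;\norm{A-A_k}_{p,p}^p\;\le\;d^{1+\frac p2}\,\sigma_k^p .
\end{equation}

\section{Motivation}
The argument in~\cite{TMWF} has three layers. John's theorem~\cite{John} is quoted
for the inclusions $E/\sqrt d\subseteq L\subseteq E$. A lemma converts each
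inclusion into an inequality between norms. Finally, singular value estimates are
applied to the columns of $A-A_k$.

The real work lies in the layer that is quoted; see Section~\ref{sec:discussion}.
The last layer has a gap: a claim about diagonal matrices of full rank is applied
to the discarded part of $D$, whose rank is $d-k$. This leaves two questions.

\medskip\noindent
\textbf{Does the upper bound in~\eqref{eq:original} have a short proof that quotes
no result from convex geometry?}\\
\textbf{What is the correct form of the lower bound?}

\section{Our Contribution}
A single chain of inequalities answers both questions. We provide:
\begin{enumerate}
\item A self-contained proof of the upper bound in~\eqref{eq:original} for every
$p\ge1$. It replaces $\sigma_k$ by $\sigma_{k+1}$, and one factor $d$ by an
explicit number $s<d$; see Theorem~\ref{thm:main}.
\item The lower bound $s\sigma_d^p$, from the same chain. Since $s$ appears on both
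sides, the ratio between the bounds is no worse than in~\eqref{eq:original}, and
\eqref{eq:original} itself holds after rescaling; see Corollary~\ref{cor:rescale}.
\item For every $p$, $d$ and $k$, an input whose error is exactly $s\sigma_d^p$;
see Claim~\ref{clm:example}. Thus the one part of~\eqref{eq:original} that we do
not prove, the factor $d$ on the left without rescaling, is false.
\end{enumerate}

\paragraph{Main challenge.}
To exploit the minimality of $E$, one has to exhibit another ellipsoid that
contains $L$. Here each column of the error supplies one. H\"older's inequality
writes the $\ell_p$ norm of the column as the value of a linear function that is
dominated by the norm. We average the square of this function with the quadratic
form of $E$. The new ellipsoid contains $L$ automatically, and comparing volumes
bounds the column.

\section{Related work}
\paragraph{$\ell_p$ low-rank approximation.}
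The factorization in~\cite{TMWF} specializes one from~\cite{TMF}. The algorithm,
and the idea of estimating the error column by column, are those of~\cite{TMWF}. A
journal version appeared as~\cite{TMWF21}; all our comments refer to the arXiv
text. We know of no other proof of~\eqref{eq:original}, and of no earlier
correction. Guarantees relative to the best rank-$k$ matrix form a separate line of
work, e.g.,~\cite{SWZ,CGKLPW}.

\paragraph{John's theorem.}
The inclusion $E/\sqrt d\subseteq L$ is commonly derived from a decomposition of
the identity over contact points. That decomposition is obtained from multipliers
for semi-infinite programs~\cite{John,GG}, from normal cones~\cite{GS}, or by
separation in a space of matrices, as in the recent survey~\cite{LS}.
Alternatively, one constructs a competing ellipsoid and verifies its containment
geometrically; see, e.g.,~\cite{Howard} for the inscribed version. None of these
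steps is needed below.

\paragraph{Rank-one updates.}
Testing a determinant maximizer against a rank-one update is a classical idea. It
underlies the equivalence theorem of Kiefer and Wolfowitz~\cite{KW} and
Khachiyan's rounding algorithm~\cite{Khachiyan}, and Nesterov~\cite{Nesterov} uses
it to round symmetric convex bodies. Our determinant step is this argument, and we
do not claim it as a new proof of John's theorem. We apply it directly to the
columns of $A-A_k$, so that no inscribed ellipsoid, polar body, or choice of step
size is required.

\section{Preliminaries}
\paragraph{Notations.}
Throughout, $A\in\R^{n\times d}$ has rank $d$, as the algorithm of~\cite{TMWF}
requires. We fix $p\in[1,\infty)$, and define $q\in(1,\infty]$ by $1/p+1/q=1$. We
write $[d]=\{1,\dots,d\}$, and $e_1,\dots,e_d$ for the columns of the identity
matrix $I_d$. For a matrix $M$ with $d$ columns,
$\norm{M}_{p,p}^p=\sum_{i=1}^d\norm{Me_i}_p^p$.

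H\"older's inequality states that $|w^Tu|\le\norm{w}_q\norm{u}_p$ for
$u,w\in\R^n$. Moreover, for every $u$ there is $w$ with $\norm{w}_q=1$ and
$w^Tu=\norm{u}_p$. For $u\ne0$, take
$w_j=\operatorname{sign}(u_j)(|u_j|/\norm{u}_p)^{p-1}$.

\subsection{The L\"owner ellipsoid and the $\norm{\cdot}_p$-SVD}
As in~\cite{TMWF}, ellipsoids are centered at the origin. An ellipsoid is thus a
set $\{x\mid x^TQx\le1\}$ with $Q$ positive definite, and its volume is
$(\det Q)^{-1/2}$ times that of the Euclidean unit ball.

\begin{definition}[Following~\cite{TMF,TMWF}]\label{def:svd}
A \emph{L\"owner ellipsoid} of $L=\{x\mid\norm{Ax}_p\le1\}$ is an ellipsoid
$E\supseteq L$ of minimum volume.\footnote{One exists: the positive semidefinite
matrices $Q$ with $x^TQx\le\norm{Ax}_p^2$ for all $x$ form a compact set that
contains a positive multiple of $I_d$, and we maximize the determinant on it.
Allowing other centers gains nothing: if $L\subseteq c+E$ and $x\in L=-L$, then
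$x\pm c\in E$, so $x\in E$.}
Write $E=\{x\mid\norm{DV^Tx}_2\le1\}$, where $V$ is orthogonal and
$D=\diag(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. With
$U=A(DV^T)^{-1}$, we call $A=UDV^T$ a \emph{$\norm{\cdot}_p$-SVD} of $A$.
\end{definition}

\paragraph{What does the definition say about $U$?}
The substitution $y=DV^Tx$ multiplies all volumes by one constant. It maps $E$ to
the unit ball, and $L$ to $\{y\mid\norm{Uy}_p\le1\}$. By homogeneity, the latter
set lies in $\{y\mid y^TQy\le1\}$ if and only if $y^TQy\le\norm{Uy}_p^2$ for all
$y$. Hence ``$E$ contains $L$'' and ``no smaller ellipsoid does'' mean exactly:
\begin{itemize}
\item[(a)] $\norm{y}_2\le\norm{Uy}_p$ for every $y\in\R^d$.
\item[(b)] If $Q$ is positive definite and $y^TQy\le\norm{Uy}_p^2$ for every
$y\in\R^d$, then $\det Q\le1$.
\end{itemize}

\section{Additive Error of the Truncated $\norm{\cdot}_p$-SVD}
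We now restate the algorithm and give our results. The proofs are in
Appendix~\ref{app:proofs}.

\paragraph{Overview of Algorithm~\ref{alg:main}.}
Line~\ref{line:svd} factorizes $A$ as in Definition~\ref{def:svd}.
Line~\ref{line:cut} keeps the $k$ largest diagonal entries of $D$, and
Line~\ref{line:out} multiplies the factors back together.

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{$A\in\R^{n\times d}$ of rank $d$, $k\in[d-1]$, and $p\ge1$.}
\KwOut{A matrix $A_k\in\R^{n\times d}$ of rank $k$.}
$(U,D,V):=$ a $\norm{\cdot}_p$-SVD of $A$, where
$D=\diag(\sigma_1,\dots,\sigma_d)$\label{line:svd}\;
$D_k:=\diag(\sigma_1,\dots,\sigma_k,0,\dots,0)$\label{line:cut}\;
\Return{$A_k:=UD_kV^T$}\label{line:out}\;
\caption{The $\ell_p$ low-rank factorization of~\cite{TMWF}}
\label{alg:main}
\end{algorithm}

\paragraph{Deterministic result.}
Let $r_i$ be the length of the projection of $e_i$ on the discarded axes, and let
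$s$ be the sum of the $p$th powers of these lengths:
\[
r_i=\Big(\sum_{j>k}V_{i,j}^2\Big)^{1/2},\qquad s=\sum_{i=1}^d r_i^p .
\]

\begin{theorem}\label{thm:main}
For every $A\in\R^{n\times d}$ of rank $d$, every $k\in[d-1]$ and every $p\ge1$,
the output of Algorithm~\ref{alg:main} satisfies
\[
s\,\sigma_d^p\;\le\;\norm{A-A_k}_{p,p}^p\;\le\;s\,d^{\frac p2}\,\sigma_{k+1}^p
\;\le\;d^{1+\frac p2}\,\sigma_k^p .
\]
\end{theorem}

\paragraph{The size of $s$.}
Since $V$ is orthogonal, $r_i\le1$ and $\sum_i r_i^2=d-k$. For $p\le2$, the
inequality $r_i^2\le r_i^p$ and Jensen's inequality give
\[
d-k\;\le\;s\;\le\;d\,(1-k/d)^{p/2},
\]
and for $p\ge2$ both inequalities are reversed. So $0<s<d$ always holds. In the
range $p\in[1,2]$ that motivates~\cite{TMWF}, the error is at least
$(d-k)\sigma_d^p$.

Moving a scalar from $U$ to $D$ restores the original form of the statement.

\begin{corollary}\label{cor:rescale}
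Let $\lambda=(s/d)^{1/p}$. Replacing $(U,D)$ by $(U/\lambda,\lambda D)$ does not
change $A_k$, and both inequalities in~\eqref{eq:original} hold for the diagonal
entries of $\lambda D$.
\end{corollary}

Without this rescaling, the left inequality in~\eqref{eq:original} fails.

\begin{claim}\label{clm:example}
For every $p\ge1$, $d\ge2$ and $k\in[d-1]$, there is a matrix $A$ with $d$ columns
and rank $d$ such that, for every choice of its $\norm{\cdot}_p$-SVD,
\[
\norm{A-A_k}_{p,p}^p=s\,\sigma_d^p=(d-k)\,\sigma_d^p<d\,\sigma_d^p .
\]
\end{claim}

For instance, let $A=\diag(2,1)$, $k=1$ and $p\in[1,2]$. The error is $1$, whereas
\eqref{eq:original} requires it to be at least $2$.

\paragraph{Randomized result.}
The randomized variant in~\cite{TMWF} takes $D$ and $V$ from the SVD of a matrix
$R$, supplied by~\cite{CDMMMW}, such that
$\norm{Rx}_2\le\norm{Ax}_p\le\kappa\norm{Rx}_2$ for all $x$. In this case
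$\norm{y}_2\le\norm{Uy}_p\le\kappa\norm{y}_2$ is given in advance, so the
chain~\eqref{eq:chain} in our proof holds with $\kappa$ in place of $\sqrt d$. The
error therefore lies between $s\sigma_d^p$ and $s\kappa^p\sigma_{k+1}^p$, and the
same rescaling turns $s$ into $d$, which is the form stated there. We do not
revisit the computation of $R$.

\begin{remark}
Like the proof in~\cite{TMWF}, we take the ellipsoid subroutine to return what it
is specified to return, the L\"owner ellipsoid. The pseudo-code in the appendix
of~\cite{TMWF} may stop earlier, namely once the endpoints of the axes of the
current ellipsoid, shrunk by a factor $d$, lie in $L$. For such an output even the
upper bound can fail. With $A=3I_3$, $p=2$, $k=1$ and the unit ball as the initial
ellipsoid, it returns $D=I_3$, and the error is $18>9$.
\end{remark}

\section{Discussion}\label{sec:discussion}
Quoting John's theorem amounts to quoting essentially all of the upper bound. To
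see this, let $U$ satisfy (a) and (b), let $y$ be a unit vector, and let $O$ be an
orthogonal matrix whose last column is $y$. Then $UO$ also satisfies (a) and (b).
Hence $(UO,D,I_d)$ with $D=\diag(2,\dots,2,1)$ is a $\norm{\cdot}_p$-SVD of $UOD$.
For $k=d-1$ we have $s=1$, and the error is $\norm{Uy}_p^p$.
Theorem~\ref{thm:main} then reads $\norm{Uy}_p\le\sqrt d$, which is the inclusion
$E/\sqrt d\subseteq L$. Taking $D=I_d$ instead, the upper bound
in~\eqref{eq:original} gives the same inclusion up to a factor $d^{1/p}$. So every
proof has to pay for a version of this inclusion. In ours the price is one
determinant, \eqref{eq:det}.

The same construction with $p=1$, $U=I_d$ and $y=(1,\dots,1)^T/\sqrt d$ attains
the bound $s\,d^{p/2}\sigma_{k+1}^p$. Together with Claim~\ref{clm:example}, this
shows that neither of our two bounds can be improved by a universal constant
factor.

\section{Conclusion and Future Work}
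The upper bound of~\cite{TMWF} follows, in a stronger form, from one rank-one
update per column. The same computation gives a correct and attained lower bound.
Two questions remain: (1) the best upper constant for each fixed triple $(p,d,k)$,
and (2) whether an equally short argument compares $A_k$ with the best rank-$k$
approximation of $A$.

\appendix
\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $i\in[d]$. The $i$th column of $A-A_k=U(D-D_k)V^T$ is $Uz$, where
\[
z=(0,\dots,0,\;\sigma_{k+1}V_{i,k+1},\dots,\sigma_dV_{i,d})^T .
\]
Choose $w$ with $\norm{w}_q=1$ and $w^TUz=\norm{Uz}_p$, and put $g=U^Tw$. For every
$t>0$ and $y\in\R^d$,
\[
y^T(I_d+tgg^T)y=\norm{y}_2^2+t\,(w^TUy)^2\le(1+t)\norm{Uy}_p^2 ,
\]
where the inequality holds by (a) and H\"older's inequality. Hence (b) applies to
the positive definite matrix $(I_d+tgg^T)/(1+t)$, and gives
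\begin{equation}\label{eq:det}
1+t\norm{g}_2^2=\det(I_d+tgg^T)\le(1+t)^d ,
\end{equation}
where the equality holds since the eigenvalues of $gg^T$ are
$\norm{g}_2^2,0,\dots,0$. Subtracting $1$, dividing by $t$ and letting $t\to0$
yields $\norm{g}_2^2\le d$. By the Cauchy--Schwarz inequality,
$\norm{Uz}_p=g^Tz\le\sqrt d\,\norm{z}_2$. Thus
\begin{equation}\label{eq:chain}
\sigma_d\,r_i\;\le\;\norm{z}_2\;\le\;\norm{Uz}_p\;\le\;\sqrt d\,\norm{z}_2
\;\le\;\sqrt d\,\sigma_{k+1}\,r_i ,
\end{equation}
where the first and last inequalities are read off the entries of $z$, and the
second is (a). Raising~\eqref{eq:chain} to the power $p$ and summing over
$i\in[d]$ proves the first two inequalities of the theorem. The third holds since
$r_i\le1$ for every $i$, and $\sigma_{k+1}\le\sigma_k$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rescale}}
\begin{proof}
We have $(U/\lambda)(\lambda D_k)V^T=A_k$. Substituting $s=d\lambda^p$ in
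Theorem~\ref{thm:main} gives
\[
d(\lambda\sigma_d)^p\le\norm{A-A_k}_{p,p}^p
\le d^{1+\frac p2}(\lambda\sigma_{k+1})^p
\le d^{1+\frac p2}(\lambda\sigma_k)^p. \qedhere
\]
\end{proof}

\subsection{Proof of Claim~\ref{clm:example}}
\begin{proof}
If $p\le2$, let $W=I_d$. If $p>2$, let $W$ be the $2^d\times d$ matrix with rows
$2^{-d/p}\xi^T$ for $\xi\in\{-1,1\}^d$. In both cases,
\[
\norm{We_j}_p=1\quad\text{for every }j\in[d],\qquad
\norm{Wy}_p\ge\norm{y}_2\quad\text{for every }y\in\R^d .
\]
For $p\le2$ the inequality is $\norm{y}_p\ge\norm{y}_2$. For $p>2$ it is
$(\mathbb{E}|\xi^Ty|^p)^{1/p}\ge(\mathbb{E}|\xi^Ty|^2)^{1/2}=\norm{y}_2$, where
$\xi$ is uniform on $\{-1,1\}^d$.

Suppose that $Q$ is positive definite and $y^TQy\le\norm{Wy}_p^2$ for all $y$.
Taking $y=e_j$ gives $Q_{j,j}\le1$. By the inequality of arithmetic and geometric
means, $\det Q\le(\tr Q/d)^d\le1$, and $\det Q=1$ only for $Q=I_d$. So the unit
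ball is the only L\"owner ellipsoid of $\{y\mid\norm{Wy}_p\le1\}$.

Let $\Delta$ be the diagonal matrix with $k$ entries $2$ followed by $d-k$ entries
$1$, and let $A=W\Delta$. By the substitution $y=\Delta x$, the only L\"owner
ellipsoid of $L$ is $\{x\mid\norm{\Delta x}_2\le1\}$. Hence every
$\norm{\cdot}_p$-SVD of $A$ satisfies $VD^2V^T=\Delta^2$. This forces $D=\Delta$,
and forces $V$ to be block diagonal with blocks of sizes $k$ and $d-k$. In
particular, $\sigma_d=1$, $s=d-k$, and $V$ commutes with $D$ and $D_k$. It follows
that $U=WV$ and $A-A_k=W(D-D_k)$. The nonzero columns of this matrix are
$We_{k+1},\dots,We_d$, so $\norm{A-A_k}_{p,p}^p=d-k$.
\end{proof}

\end{document}
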